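# Limits to geometric ergodicity of the local linearization of Langevin diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linearization of a Langevin diffusion is known to be geometrically ergodic when the potential has a homogeneous polynomial leading term whose Hessian is positive definite away from the origin. We study the two ways in which this can fail for a positive leading term. If the leading term is non-convex and of degree $d\ge 6$, the scheme is never geometrically ergodic. When it has an invariant distribution, the averaged total variation distance after $n$ steps is at least $\exp(-Cn^{2/(d-2)})$, and examples show that the exponent is sharp. If the leading term is convex with a degenerate Hessian, there is no effective criterion: geometric ergodicity is undecidable for strongly convex polynomials with rational coefficients, in 14 variables and of one fixed degree. All results hold for every time-step and noise level.

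*Keywords:* geometric ergodicity; Langevin diffusions; local linearization; subgeometric convergence; transience; undecidability

## 1. Introduction

This paper is about the long-run stability of an approximation to the Langevin diffusion
$$\mathrm dX(t)=-\nabla H(X(t))\,\mathrm dt+\sigma\,\mathrm dW(t)\tag{1}$$
on $\mathbb R^k$. The Euler scheme for (1) can be transient when $\nabla H$ grows faster than linearly (Roberts and Tweedie 1996). The local linearization of Ozaki (1992) replaces the drift in each time-step by its first-order Taylor polynomial and solves the resulting linear equation exactly.

Ergodicity of this scheme and of variants has been studied, mainly in one dimension, by Stramer and Tweedie (1999) and Durmus *et al.* (2017). Dalalyan (2017) gives error bounds for strongly convex potentials with Lipschitz gradient and Hessian. For superquadratic potentials in several dimensions, the best published results that we know of are those of Hansen (2003). His Theorem 4.10 gives geometric ergodicity when $H$ has a homogeneous polynomial leading term $p$ with $\nabla^2p$ positive definite away from the origin. The diffusion itself needs only that $p$ is positive there. Hansen showed by an example that non-convexity of $p$ can cause very large jumps, but did not prove that ergodicity or its geometric rate is lost.

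We ask how far the condition on $\nabla^2p$ can be relaxed. Let $p$ be positive away from the origin and of degree $d$.

Suppose first that $p$ is not convex and $d\ge6$. Theorem 3.1 shows that geometric ergodicity always fails. An invariant distribution, if there is one, has no moments of positive order, and the total variation distance to it, averaged over a stationary starting point, is at least $\exp(-Cn^{2/(d-2)})$. Non-convexity need not destroy ergodicity, however. Theorem 3.3 gives, for every even $d\ge6$ and every $k\ge2$, a non-convex potential attaining this exponent.

The remaining case is that $p$ is convex but $\nabla^2p$ is singular in some directions. Our main result, Theorem 5.4, concerns strongly convex polynomials with leading term $|x|^d+|y|^d$, where $x,y\in\mathbb R^7$ and $d$ is large. We construct a one-parameter family of them for which the scheme is transient or geometrically ergodic according to whether a given counter machine halts on an input encoded by the parameter. Hence no algorithm decides geometric ergodicity, and no finite system of polynomial inequalities in the coefficients describes it (Corollary 5.5). Geometric ergodicity is here understood with an arbitrary drift function.

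Counter machines have been used to prove undecidability of stability for piecewise affine maps (Blondel *et al.* 2001) and for constrained random walks (Gamarnik 2002). The passage from piecewise linear to rational functions through logarithms is Maslov's dequantization; see Viro (2001). The preprint arXiv:2612.22225 combines these two ideas, including a simulation that tolerates errors, to treat positivity of polynomial recursions. Section 4 belongs to this line of work. The new difficulty in Section 5 is that the dynamics cannot be chosen freely. They must come from the gradient and Hessian of a single convex polynomial, and they must be controlled from every starting point in the presence of Gaussian noise.

## 2. The local linearization and polynomial potentials

Let $H:\mathbb R^k\to\mathbb R$ be twice continuously differentiable, put $A(z)=\nabla^2H(z)$, and let $h,\sigma>0$.

**Definition 2.1.** *The local linearization of (1) with time-step $h$ is the Markov chain $(Z_n)$ with kernel $Q(z,\cdot)=N(\xi(z),\Sigma(z))$, where*
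$$\xi(z)=z-\int_0^he^{-sA(z)}\,\mathrm ds\;\nabla H(z),\qquad \Sigma(z)=\sigma^2\int_0^he^{-2sA(z)}\,\mathrm ds.$$

The kernel has a positive continuous density. It is Lebesgue-irreducible and aperiodic, and compact sets are small (Hansen 2003, Theorem 3.1).

For a measurable $V:\mathbb R^k\to[1,\infty)$, the chain is *$V$-geometrically ergodic* if it has an invariant probability measure $\pi$ with $\pi(V)<\infty$ and
$$\sup_{|f|\le V}|Q^nf(z)-\pi(f)|\le CV(z)\vartheta^n$$
for some $C<\infty$ and $\vartheta<1$. It is *geometrically ergodic* if this holds for some $V$. Whenever $\pi$ exists we put
$$\Delta_n=\int\|Q^n(z,\cdot)-\pi\|_{tv}\,\pi(\mathrm dz).$$
Geometric ergodicity implies that $\Delta_n$ decays geometrically.

**Definition 2.2** (Hansen 2003). *A potential belongs to $\mathcal P_d$ if $H=p+r$, where $p$ is a homogeneous polynomial of degree $d$ and $\|\nabla^2r(z)\|=o(|z|^{d-2})$. We call $p$ the leading term, and call it positive if $p(z)>0$ for $z\ne0$.*

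Throughout we write
$$\rho=1-\frac1{d-1},\qquad \gamma=\frac2{d-2}.$$
The letters $c$ and $C$ denote positive constants which may change from line to line. Euler's identity $\nabla^2p(z)z=(d-1)\nabla p(z)$ shows that if $H=p$, then
$$\xi(z)=\rho z+(1-\rho)e^{-hA(z)}z.\tag{2}$$

## 3. Non-convex leading terms

As observed by Hansen (2003, Example 4.11), a negative eigenvalue of $\nabla^2p$ makes the variance exponentially large. We combine this with the fact that the chain can return only at geometric speed. Deriving slow convergence from a heavy invariant tail is a familiar method; see Hairer (2009) and Brešar *et al.* (2025).

**Theorem 3.1.** *Let $d\ge6$ and let $H\in\mathcal P_d$ have a positive, non-convex leading term. If $Q$ has an invariant probability measure $\pi$, then*
$$\pi(|z|\ge R)\ge\exp(-C(\log R)^\gamma),\qquad \Delta_n\ge\exp(-Cn^\gamma)\tag{3}$$
*for all $R\ge2$ and $n\ge1$. In particular, there are no $h,\sigma>0$ for which $Q$ is geometrically ergodic.*

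**Proof.** Choose a unit vector $v$ such that $\nabla^2p(v)$ has a negative eigenvalue, and let $B_s$ be the unit ball centred at $sv$. For large $s$ we have $Q(z,B_s)\ge e^{-Cs^2}$ uniformly on any fixed compact set, so $\pi(B_s)\ge e^{-Cs^2}$.

For $z\in B_s$, the matrix $A(z)$ has an eigenvalue below $-cs^{d-2}$. The component of $Z_1$ along a corresponding eigenvector therefore has standard deviation at least $\exp(cs^{d-2})$. The modulus of a normal variable exceeds its standard deviation with probability at least $1/4$. By invariance,
$$\pi\big(|z|\ge\exp(cs^{d-2})\big)\ge\tfrac14e^{-Cs^2},$$
which gives the first bound in (3).

Since $p$ is positive, there is $\delta>0$ with $\langle A(z)z,z\rangle\ge2\delta|z|^d$ for large $|z|$. Let $\Pi$ be the spectral projection of $A(z)$ for the eigenvalues that are at least $\delta|z|^{d-2}$. Then
$$2\delta|z|^d\le\delta|z|^d+C|z|^{d-2}|\Pi z|^2,$$
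so $|\Pi z|\ge c|z|$. Moreover, $\nabla H(z)=A(z)z/(d-1)+o(|z|^{d-1})$, and hence
$$\Pi\xi(z)=\rho\Pi z+o(|z|),\qquad\|\Pi\Sigma(z)\Pi\|\le C|z|^{2-d}.$$
By Chebyshev's inequality there is $a\in(0,1)$ such that $\mathbb P_z(|Z_1|<a|z|)\le C|z|^{-d}$ for large $|z|$.

If $R_*$ is large and $|z|\ge a^{-n}R_*$, it follows that
$$\mathbb P_z(|Z_n|\ge R_*)\ge1-C\sum_{j\ge1}(a^{-j}R_*)^{-d}\ge\tfrac12 .$$
We may also assume that $\pi(|z|\ge R_*)\le1/4$. Then $\Delta_n\ge\frac14\pi(|z|\ge a^{-n}R_*)$, and the second bound follows from the first. The last assertion holds because $\gamma<1$. □

### 3.1. Potentials attaining the bound

Write $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^{k-1}$ with $k\ge2$. For even $d\ge6$, put
$$p_\varepsilon(z)=|z|^d-(d/2+\varepsilon)\,z_1^{d-2}|z_\perp|^2.$$
At the first unit vector $e_1$ the Hessian is $\operatorname{diag}(d(d-1),-2\varepsilon,\dots,-2\varepsilon)$. Thus $p_\varepsilon$ is not convex when $\varepsilon>0$.

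**Lemma 3.2.** *The polynomial $p_0$ is positive, and $\nabla^2p_0(z)$ is positive definite whenever $z_\perp\ne0$.*

**Proof.** Put $m=d/2$ and $P(x,y)=(x^2+y^2)^m-mx^{2m-2}y^2$, so that $p_0(z)=P(z_1,|z_\perp|)$. Positivity follows from the binomial theorem.

By rotational symmetry we may take $z=(x,y,0,\dots,0)$ with $y>0$. The Hessian then has diagonal blocks $\nabla^2P$ and $y^{-1}\partial_yP\cdot I_{k-2}$, where
$$y^{-1}\partial_yP=2m\big((x^2+y^2)^{m-1}-x^{2m-2}\big)>0.$$
By Euler's identity $\nabla^2P$ has a positive eigenvalue, so it remains to show that its determinant is positive. At $x=0$ this is clear, since the Hessian of $x^{2m-2}y^2$ vanishes there for $m\ge3$.

Otherwise we may take $x=1$. With $f(y)=P(1,y)$ and $s=y^2$, the determinant is
$$(d-1)\big(d\,ff''-(d-1)f'^2\big)=4m^2(d-1)\Theta,$$
where expansion gives
$$\Theta=(1+s)^{m-2}\big[(1+s)^m-1+(3m-4)s-(m-1)(2m-3)s^2\big]-(m-1)s.$$
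Put $\tau=(m-2)s$. Keeping the terms of $(1+s)^m$ up to order three, we see that the square bracket is at least
$$(m-1)s\,(4-3\tau/2+\tau^2/6).$$
The last factor is always at least $5/8$, and it is at least $5/2$ for $\tau\le1$. Since $(1+s)^{m-2}\ge1+\tau$, we obtain $\Theta\ge(m-1)s/4>0$. □

**Theorem 3.3.** *Let $k\ge2$ and let $d\ge6$ be even. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the potential $H=p_\varepsilon$ is positive and non-convex, and for all $h,\sigma>0$ the kernel $Q$ has an invariant probability measure $\pi$ with*
$$\pi(|z|\ge R)\le C\exp(-c(\log R)^\gamma),\qquad\Delta_n\le C\exp(-cn^\gamma)$$
*for all $R\ge2$ and $n\ge1$.*

**Proof.** Let $\mathcal C_\eta=\{|z_\perp|\le\eta|z_1|\}$. Since $\nabla^2p_0(\pm e_1)=d(d-1)e_1e_1^{\mathrm T}$, we can fix $\eta\in(0,1)$ such that the following holds for all small $\varepsilon$. For non-zero $z\in\mathcal C_\eta$, the largest eigenvalue of $A(z)$ is at least $|z|^{d-2}$, and it has a unit eigenvector $v(z)$ with
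$$\langle v(z),z'\rangle^2\ge\rho|z'|^2\qquad\text{for all }z'\in\mathcal C_\eta.\tag{4}$$
By Lemma 3.2 and compactness we can then choose $\varepsilon_0$ so that, in addition, $p_\varepsilon$ is positive and
$$A(z)\ge c|z|^{d-2}I\qquad\text{for }z\notin\mathcal C_{\eta/2}.\tag{5}$$

Put $\psi(z)=\eta|z_1|-|z_\perp|$ and $\mathcal B=\{\psi\ge1\}\subset\mathcal C_\eta$. Choose $C_0$ such that $|\xi(z)|$ and $\|\Sigma(z)\|^{1/2}$ are at most $\exp(C_0|z|^{d-2})$ for $|z|\ge1$. Let $b>0$ be so small that $a=2C_0^\gamma b$ is at most $\rho/(10\sigma^2h)$. We use the drift function $V_b=W+G$, where
$$W(z)=\exp\big(b(\log(3+|z|))^\gamma\big),\qquad G(z)=e^{a|z|^2}1_{\mathcal B}(z).$$

*Local boundedness.* The function $QW$ is locally bounded because $W$ grows at most polynomially. For non-zero $z\in\mathcal C_\eta$, (4) gives
$$QG(z)\le\mathbb E_z\exp\big(a\langle v(z),Z_1\rangle^2/\rho\big).\tag{6}$$
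The normal variable in (6) has mean of modulus at most $|z|$ and variance at most $\sigma^2h$. For all other $z$ we have $A(z)\ge0$, so $|\xi(z)|\le|z|$, $\Sigma(z)\le\sigma^2hI$ and
$$Q(V_b^2)(z)\le Ce^{C|z|^2}.\tag{7}$$
Hence $QV_b$ is locally bounded.

*Large $z\in\mathcal B$.* By (2), the variable in (6) has mean of modulus at most $(\rho+o(1))|z|$ and variance $o(1)$. Thus $QG(z)\le2\exp(a(\rho+o(1))|z|^2)$.

Write $Z_1=\xi(z)+\Sigma(z)^{1/2}\zeta_0$ with $\zeta_0$ standard normal. Subadditivity of $s\mapsto s^\gamma$ gives
$$(\log(3+|Z_1|))^\gamma\le C_0^\gamma|z|^2+(\log(4+|\zeta_0|))^\gamma,$$
so $QW(z)\le Ce^{a|z|^2/2}$. Therefore $QV_b(z)\le V_b(z)/2$ for large $z\in\mathcal B$.

*Large $z\notin\mathcal B$.* Such points lie outside $\mathcal C_{\eta/2}$, so (5) holds, and with it (7). We have $Z_1=\rho z+\zeta$, where $\zeta$ is normal with mean $o(1)$ and covariance $O(|z|^{2-d})$. The event $|\zeta|\ge(1-\rho)/2$ has probability at most $\exp(-c|z|^{d-2})$. By (7), the Cauchy–Schwarz inequality and $d\ge6$, it contributes $o(1)$ to $QV_b(z)$.

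Off this event, $\psi(Z_1)\le\rho\psi(z)+2|\zeta|<1$, so $G(Z_1)=0$. Also $\log(3+|Z_1|)\le\log(3+|z|)-c$. Consequently,
$$QV_b(z)\le W(z)\big(1-c(\log(3+|z|))^{\gamma-1}\big)+o(1).$$

Together the two cases show that $QV_b\le V_b-cV_b(\log V_b)^{1-1/\gamma}$ outside a compact set. By Theorem A.2, $\pi$ exists and $\pi(V_b^{1/2})<\infty$, which gives the tail bound. The same drift inequality, with other constants, holds for $V_{b/2}$, and $V_{b/2}\le2V_b^{1/2}$. We may therefore apply Theorem A.2 to $V_{b/2}$ with $\lambda=\pi$. This gives the bound on $\Delta_n$. □

## 4. Counter machines and piecewise linear maps

A two-counter machine has states $1,\dots,M$, where $M\ge2$, and two counters $c_1,c_2\in\mathbb N_0$. It halts in state $M$. A *case* $\kappa$ consists of a state $s<M$ and a specification of which counters are zero. For each case the machine prescribes a new state $s'$ and increments $\delta_1,\delta_2\in\{-1,0,1\}$ of the counters, never decreasing a zero counter. On input $n$ it starts from $(s,c_1,c_2)=(1,n,0)$. There is a machine for which the set of inputs leading to a halt is not recursive (Minsky 1967, Chapter 14).

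We fix a machine and define a map $U$ on vectors $w=(g,q,a_1,a_2,u)\in\mathbb R^5$. Here $g$ is a scale, $q/g$ represents the state, $a_i/g$ represents $2^{-c_i}$, and $u$ is a clock. The scale grows at each step, so that bounded errors do no harm. Halting resets all five coordinates.

Let $L=2^{19}$. For each case $\kappa$ put
$$\Psi_\kappa(w)=L\,(g,\ s'g,\ 2^{-\delta_1}a_1,\ 2^{-\delta_2}a_2),$$
$$\varphi_\kappa(w)=\min\{2q-(2s-1)g,\ (2s+1)g-2q,\ \pm(4a_1-3g),\ \pm(4a_2-3g)\},$$
where the sign is $+$ for a counter that is zero in case $\kappa$, and $-$ otherwise. Put $\chi(w)=2q-(2M-1)g$. If $\varphi_\kappa(w)>0$, then $g>0$ and $|q/g-s|<1/2$. It follows that
$$\text{at any }w\text{, at most one of }\chi\text{ and the }\varphi_\kappa\text{ is positive.}\tag{8}$$
For real parameters $\alpha,\beta$, let $w^*=(\beta,\beta,\alpha,\beta,\beta)$ and define
$$U_i(w)=\max\Big\{w_i^*,\ \max_\kappa\min\{\Psi_\kappa(w)_i,\ 4ML\varphi_\kappa(w)\}\Big\},\qquad 1\le i\le4,$$
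$$U_5(w)=\max\big\{\beta,\ Lu-4L\max\{\chi(w),0\}\big\}.$$
For $E\ge1$, an *$E$-orbit* is a sequence with $|w^{j+1}-U(w^j)|_\infty\le E$ for all $j$.

**Lemma 4.1.** *Let $\alpha=40ME$ and $\beta=2^n\alpha$.*

(a) *If the machine halts on input $n$, then the $E$-orbits starting within distance $E$ of $w^*$ in the maximum norm all lie in one bounded set.*

(b) *If it does not halt, then every $E$-orbit $w^1,\dots,w^J$ satisfies $\max_jU_5(w^j)\ge2^{9(J-2)}$.*

**Proof.** Let $(s(j),c_1(j),c_2(j))$ be the configuration of the machine after $j$ steps, and put
$$\bar w^j=\beta L^j\,(1,\ s(j),\ 2^{-c_1(j)},\ 2^{-c_2(j)},\ 1).$$
Then $\bar w^0=w^*$ and $\bar w^j_i\ge2^jw_i^*\ge2^j\alpha$. Suppose that an $E$-orbit satisfies $|w^0_i-w^*_i|\le E$ for $i\le4$. We claim that, up to and including the halting time,
$$|w_i^j/\bar w_i^j-1|\le\frac E\alpha\sum_{l=0}^j2^{-l}<\frac1{20M},\qquad i\le4.\tag{9}$$

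Assume (9) at a time $j$ before halting, and let $\kappa$ be the current case. Each of the four linear forms in $\varphi_\kappa$ is at least $\beta L^j$ at $\bar w^j$. It changes by at most $\beta L^j/5$ when $\bar w^j$ is replaced by $w^j$. Thus $\varphi_\kappa(w^j)\ge\frac45\beta L^j$, whereas $\Psi_\kappa(w^j)_i\le2ML\beta L^j$. By (8),
$$U_i(w^j)=\max\{w_i^*,\Psi_\kappa(w^j)_i\}.$$
The map $\Psi_\kappa$ sends $\bar w^j$ to the first four coordinates of $\bar w^{j+1}$ and does not increase the largest relative error. Neither does the maximum with $w_i^*\le\bar w_i^{j+1}$. The new error is at most $E\le(E/\alpha)2^{-j-1}\bar w^{j+1}_i$. This proves (9).

It also shows that $\chi(w^j)\le0$ before halting. Hence (9) holds for $i=5$ as well, provided that $|w_5^0-\beta|\le E$.

(a) At the halting time $j$ we obtain in the same way $\chi(w^j)\ge\frac45\beta L^j$, while $w_5^j\le2\beta L^j$. By (8), $U(w^j)=w^*$. The argument then starts again from $w^{j+1}$.

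(b) If $\chi(w^j)>0$, then $U_i(w^j)=w_i^*$ for $i\le4$ by (8). The claim applies from time $j+1$, so $\chi\le0$ at all later times. Thus $\chi(w^j)>0$ for at most one $j$. For every other $j\ge2$,
$$U_5(w^j)\ge L\big(U_5(w^{j-1})-E\big)\ge2^{18}U_5(w^{j-1}),$$
because $U_5\ge\beta\ge2E$. There are at least $(J-2)/2$ consecutive such indices. □

From now on $\lg$ denotes the logarithm to base 2. Call a function *integer piecewise linear* if it is built from linear forms with integer coefficients by finitely many sums, differences, maxima and minima. The following fact is standard.

**Lemma 4.2.** *For an integer piecewise linear function $T$ on $\mathbb R^m$, there are non-empty finite sums of monomials $f^+$ and $f^-$, with coefficients 1, such that*
$$\sup_{\lambda\in\mathbb R^m}\Big|\lg\frac{f^+}{f^-}(2^{\lambda_1},\dots,2^{\lambda_m})-T(\lambda)\Big|<\infty.$$

**Proof.** The function $T$ is a difference of two maxima of linear forms with coefficients in $\mathbb N_0$. Indeed, such differences are closed under sums and changes of sign, and
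$$\max\{a-b,\ a'-b'\}=\max\{a+b',\ a'+b\}-(b+b').$$
Replace each maximum by the sum of the corresponding monomials. The logarithm of a sum of $l$ positive terms differs by at most $\lg l$ from that of the largest term. □

## 5. Convex leading terms

The state will consist of two blocks, $z=(x,y)\in\mathbb R^7\times\mathbb R^7$, with coordinates numbered $0,\dots,6$. Coordinates $1,\dots,6$ of the larger block store a vector $w$ through the logarithms of their ratios. One step of the scheme writes approximately $U(w)$ into the other block. It also makes coordinate 0 of that block very large, so that the blocks exchange roles. The exchange will be possible only while $U(w)$ is at most of order $\lg|z|$.

For $x\in\mathbb R^7$ put
$$\ell_i=\lg(1+x_i^2),\qquad \ell_{\max}=\max_i\ell_i,\qquad\ell_{\min}=\min_i\ell_i,$$
$$w(x)=\tfrac12(\ell_6-\ell_1,\dots,\ell_6-\ell_5),\qquad \bar U(x)=\max_iU_i(w(x)),$$
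and
$$T(x)=127\min\{2\ell_0-\ell_{\max}-4\bar U(x),\ \ 1000\,\ell_{\min}-\ell_{\max}\}.$$
All coefficients of $w$ in the definition of $U$ are even. Hence $T$ and the $U_i(w(x))$ are integer piecewise linear functions of $(\ell_0,\dots,\ell_6,\alpha,\beta)$.

By Lemma 4.2 there are quotients $f_i=f_i^+/f_i^-$ of sums of monomials in $1+x_0^2,\dots,1+x_6^2$, $2^\alpha$ and $t=2^\beta$, and a positive integer $E_0$, such that
$$|\lg f_0(x)-T(x)|\le E_0,\qquad|\lg f_i(x)+U_i(w(x))|\le E_0,\quad1\le i\le5.\tag{10}$$
Put $f_6^+=f_6^-=f_6=1$. Since $E_0$ does not depend on $\alpha$ or $\beta$, we may now fix
$$E=E_0+2,\qquad\alpha=40ME,\qquad t_n=2^{\alpha2^n}.$$
For $t\ge1$, each $f_i^\pm$ is at least 1 and is a polynomial in the $x_j^2$ with non-negative coefficients.

Let $D\ge20$ be an even integer bounding the degrees in $x$ of all the $f_i^\pm$, and let $d=150D$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, put
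$$S_0=\langle x\rangle^Df_0^-,\qquad P_0=\langle x\rangle^Dx_0f_0^+,$$
$$S_i=\langle x\rangle^{4D}f_i^-,\qquad P_i=\langle x\rangle^{4D}x_0f_i^+,\qquad1\le i\le6,$$
$$\Gamma(x,y)=\sum_{i=0}^6\big(\tfrac12S_i(x)y_i^2-P_i(x)y_i\big).$$
The degree of $\Gamma$ in $z$ is at most $6D$. The potential is
$$H_t(z)=|x|^d+|y|^d+\Gamma(x,y)+\Gamma(y,x)+\Lambda(t)\langle z\rangle^6,\tag{11}$$
with $\Lambda$ given by the next lemma. It is symmetric in the two blocks and belongs to $\mathcal P_d$.

**Lemma 5.1.** *There is a polynomial $\Lambda$ with integer coefficients such that $\nabla^2H_t(z)\ge\langle z\rangle^4I$ for all $z$ and all $t\ge1$.*

**Proof.** Let $\zeta=(\zeta_x,\zeta_y)$. The function $\Gamma(x,y)$ is convex and quadratic in $y$. Hence, with $\tau=mt^m$ for a large integer $m$,
$$\begin{aligned}\langle\nabla^2\Gamma\,\zeta,\zeta\rangle&\ge-\tau\langle x\rangle^{6D}\langle z\rangle^2|\zeta_x||\zeta|\\&\ge-2^{-6D}\langle x\rangle^{12D}|\zeta_x|^2-2^{6D-2}\tau^2\langle z\rangle^4|\zeta|^2.\end{aligned}$$
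The symmetric bound holds for $\Gamma(y,x)$. Now $2^{-6D}\langle x\rangle^{12D}\le1+|x|^{d-2}$, while $\nabla^2|x|^d\ge d|x|^{d-2}I$ and $\nabla^2\langle z\rangle^6\ge6\langle z\rangle^4I$. So $\Lambda=2^{6D}\tau^2$ will do. □

### 5.1. One step of the scheme

Fix $n$ and let $H=H_{t_n}$, so that $\beta=2^n\alpha$. Constants may depend on $n$. Let
$$\mathcal N(z)=z-A(z)^{-1}\nabla H(z)$$
be the Newton map, and call $z'$ a *successor* of $z$ if $|z'-\mathcal N(z)|<1$. By Lemma 5.1,
$$\xi(z)-\mathcal N(z)=e^{-hA(z)}A(z)^{-1}\nabla H(z)\to0\quad\text{as }|z|\to\infty,$$
and $\Sigma(z)\le\sigma^2\langle z\rangle^{-4}I$. Hence, for all $h,\sigma>0$ and large $|z|$,
$$\mathbb P_z(Z_1\text{ is not a successor of }z)\le e^{-c|z|^4}.\tag{12}$$

Each non-zero monomial of $P_i$ has the sign of $x_0$ and degree at most $6D$. Therefore
$$P_i-\frac{\langle\nabla P_i,x\rangle}{d-1}=\theta_iP_i\qquad\text{for some }\theta_i=\theta_i(x)\in[\tfrac12,1].$$
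Define $F\in\mathbb R^7$ by $F_i=\theta_iP_i/S_i=\theta_ix_0f_i(x)$.

**Lemma 5.2.** *There is $C_1>1$ such that the following holds for every successor $(x',y')$ of $(x,y)$, provided that $R=|x|\ge|y|$ is large enough.*

(i) *We have $|x'-\rho x|\le2$. If $|y|\ge R^{1/12}$, then also $|y'-\rho y|\le2$.*

(ii) *If $|y|\le R^{1/200}$, then $|y'-F|\le|F|/2+CR^{1/12}$.*

(iii) *If $|y'|>C_1R$, then*
$$|y'|\le R^{256},\qquad\bar U(x)\le\lg R,\qquad\min_i|x_i|\ge R^{1/2000}.$$
*Moreover, $y_i'=(1+o(1))F_i$ for $1\le i\le6$, uniformly as $R\to\infty$, and*
$$\big|\lg|y_6'/y_i'|-U_i(w(x))\big|\le E-\tfrac12,\qquad1\le i\le5.\tag{13}$$

**Proof.** (i) Write $\mathcal N(z)=(\hat x,\hat y)=\rho z+(v_x,v_y)$ and $r=H-|x|^d-|y|^d$. By Euler's identity,
$$A(z)v=\nabla^2r(z)z/(d-1)-\nabla r(z)=O(R^{6D-1}).$$
Since $A\ge I$, we get $|v|=O(R^{6D-1})$. Moving $\nabla^2r(z)v$ to the right-hand side then gives
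$$|x|^{d-2}|v_x|+|y|^{d-2}|v_y|=O(R^{12D-3}).$$
As $d-2\ge144D$, this proves (i). It also shows that $|v_x|=O(R^{-100D})$.

For (ii) and (iii) we may assume that $|y|<R^{1/12}$. In (iii) this is because (i) otherwise gives $|y'|\le R$. The first and second derivatives of $\Gamma(y,x)+\Lambda\langle z\rangle^6$ are then $O(R^{D/2+2})$. Let $Y$ be the Hessian of this function with respect to $y$. Put $B=\nabla^2|y|^d$ and $S=\operatorname{diag}(S_i(x))$.

Consider the $y$-rows of the equation $\nabla H(z)+A(z)(\mathcal N(z)-z)=0$, in which $\hat x-x=-x/(d-1)+v_x$. The term $|y|^d$ of (11) contributes $B(\hat y-\rho y)$. The term $\Gamma(x,y)$ contributes, in row $i$,
$$S_i\hat y_i-\theta_iP_i-\frac{y_i\langle\nabla S_i,x\rangle}{d-1}+O(1).$$
The other terms contribute $Y\hat y+O(R^{D/2+3})$. Since $0\le\langle\nabla S_i,x\rangle\le5DS_i$ and $S_i\ge R^D$, we obtain
$$(S+B+Y)\hat y=S(F+\omega)+\rho By,\qquad|\omega|=O(R^{1/12}).\tag{14}$$

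Put $\mu=|y|^{d-2}+R^D$ and $K=(S+B+Y)^{-1}$. For large $R$ we have $S+B+Y\ge(\mu/2)I$ and $\|B\|+\|Y\|=O(\mu)$. So $KB$, $KY$ and $KS=I-K(B+Y)$ are bounded, and
$$y'=KSF+O(R^{1/12}).\tag{15}$$

(ii) If $|y|\le R^{1/200}$, then $\|B+Y\|=O(R^{3D/4})=o(\mu)$. Hence $KS\to I$, and (15) gives the claim.

(iii) Since $U_i\ge0$, (10) gives $|F_i|\le2^{E_0}R$ for $i\ge1$. By (15) there is $C_2\ge1$ with
$$|y'|\le C_2R+C_2\min\{|F_0|,\ S_0|F_0|/\mu\}.$$
Let $C_1=2^{E_0+1}C_2$. If $|y'|>C_1R$, then
$$2^{E_0}R<\frac{|y'|}{2C_2}\le\min\{|F_0|,\ S_0|F_0|/\mu\}.\tag{16}$$
In particular $f_0(x)>2^{E_0}$, so $T(x)>0$ by (10). The definition of $T$ now gives
$$\bar U(x)<\ell_{\max}/4,\qquad\ell_{\min}>\ell_{\max}/1000,\qquad\ell_0/2-\bar U(x)>\ell_{\max}/4.$$
Here $\ell_{\max}=2\lg R+O(1)$. The first two inequalities give the stated bounds on $\bar U(x)$ and $\min_i|x_i|$. The third, with (10), gives $|F_i|\ge cR^{1/2}$ for $1\le i\le6$. Since $T\le127\ell_{\max}$, we also have $|y'|=O(|F_0|)=O(R^{255})$.

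It remains to estimate the individual coordinates. From (16) and the degree bounds,
$$\mu\le|P_0|/R=O(R^{2D}),\qquad|\hat y|=O(Rf_0^+)=O(R^{D+1}).$$
Row $i$ of (14) therefore reads $S_i(\hat y_i-F_i-\omega_i)=O(R^{3D+1})$. For $i\ge1$ we have $S_i\ge R^{4D}$, so
$$y_i'=F_i+O(R^{1/12})=(1+o(1))F_i.$$
Finally, $\lg|F_6/F_i|=\lg(\theta_6/\theta_i)-\lg f_i$ lies within $E_0+1=E-1$ of $U_i(w(x))$. This gives (13). □

### 5.2. Ergodicity and transience

Put $R(z)=\max\{|x|,|y|\}$. The block attaining this maximum is called the *leader*, ties being resolved in favour of $x$. Let $R_*$ be a large constant. A *path* is a sequence $z_0,\dots,z_m$ such that, for each $j<m$, we have $R(z_j)>R_*$ and $z_{j+1}$ is a successor of $z_j$.

**Lemma 5.3.** *Suppose that the machine does not halt on input $n$. If $R_*$ is large enough, then every path with $m\ge1$ satisfies*
$$m+\max_j\lg R(z_j)\le C(\lg R(z_0))^9.$$

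**Proof.** Write $R_j=R(z_j)$. Call step $j$ a *jump* if $R_{j+1}>C_1R_j$. Call it a *switch* if it is not a jump but the leader changes. By Lemma 5.2(i), the leader changes at a jump, so part (iii) of that lemma applies to it.

At a switch, both blocks at time $j+1$ have norms in $[R_j/2,C_1R_j]$. We claim that both estimates in Lemma 5.2(i) apply at every later step. If they have applied up to time $i<m$, then each block at time $i$ lies within $2/(1-\rho)<2d$ of $\rho^{i-j-1}$ times its value at time $j+1$. The smaller block therefore has norm at least
$$\frac{R_i-2d}{2C_1}-2d\ge R_i^{1/12},$$
and the claim follows by induction.

Thus all jumps precede the first switch. At every step other than the jumps and the first switch,
$$R_{j+1}\le\rho R_j+2\le\sqrt\rho\,R_j.\tag{17}$$

Let $j_1<\dots<j_J$ be the jumps, and let $x^{(\nu)}$ be the leader at time $j_\nu$. For $\nu<J$, the large block $y'$ created at jump $j_\nu$ remains the leader until time $j_{\nu+1}$. Hence $|x^{(\nu+1)}-\rho^sy'|\le2d$ for some integer $s\ge0$. By Lemma 5.2(iii) at time $j_{\nu+1}$, every coordinate of $x^{(\nu+1)}$ has modulus at least $R_*^{1/2000}$. For large $R_*$ it follows that
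$$\big|w_i(x^{(\nu+1)})-\lg|y_6'/y_i'|\big|\le\tfrac12,\qquad1\le i\le5.$$
By (13), the sequence $w(x^{(1)}),\dots,w(x^{(J)})$ is an $E$-orbit.

By (17) and Lemma 5.2(iii), $\lg R_{j_\nu}\le256^{\nu-1}\lg R_0$. If $J\ge1$, Lemmas 4.1(b) and 5.2(iii) now give
$$2^{9(J-2)}\le\max_\nu\bar U(x^{(\nu)})\le2^{8(J-1)}\lg R_0.$$
So in all cases $2^J\le2^{10}\lg R_0$. The total increase of $\lg R_j$ over the jumps and the first switch is therefore at most
$$\sum_{\nu=1}^J256^\nu\lg R_0+\lg C_1\le C(\lg R_0)^9.$$
At every other step $\lg R_j$ decreases by at least a fixed amount, by (17), and it is positive for $j<m$. The lemma follows. □

**Theorem 5.4.** *For any two-counter machine, (11) defines a polynomial in $(z,t)\in\mathbb R^{14}\times\mathbb R$ with rational coefficients. For $t\ge1$, the potential $H_t$ has leading term $|x|^d+|y|^d$ and satisfies $\nabla^2H_t(z)\ge(1+|z|^2)^2I$. For all $h,\sigma>0$, the local linearization with potential $H_{t_n}$ has the following properties.*

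(a) *If the machine halts on input $n$, then $|Z_j|\to\infty$ almost surely from every starting point.*

(b) *If it does not halt, then the chain is $V$-geometrically ergodic for a function $V$ with*
$$1+|z|^2\le V(z)\le\exp\big(C(\log(2+|z|))^9\big).$$

**Proof.** Only (a) and (b) remain to be proved.

(a) Let $\mathcal W$ be the set of all terms of $E$-orbits starting within distance $E$ of $w^*$. It is bounded by Lemma 4.1(a). Call $z$ *good* if, possibly after exchanging the blocks, $R=|x|>R_*$ and
$$|y|\le R^{1/200},\qquad R^{1/400}\le|x_i|\le R^{1/2}\ \ (1\le i\le6),\qquad w(x)\in\mathcal W.$$
Here $R_*$ may be taken as large as we please. The good set has non-empty interior, as one sees by taking $y=0$, $x_0=s$, $x_6=s^{1/4}$ and $x_i=2^{-w_i^*}s^{1/4}$ for $1\le i\le5$, with $s$ large.

At a good point, $\ell_{\max}=\ell_0$ and $1000\ell_{\min}\ge5\lg R\ge2\ell_{\max}$. Since $U$ is bounded on $\mathcal W$,
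$$T(x)=127(\ell_0-4\bar U(x))=254\lg R+O(1).$$
By (10), $|F_0|\asymp R^{255}$ and $|F_i|\asymp R$ for $i\ge1$.

Let $(x',y')$ be a successor. Lemma 5.2(ii) gives $|y'|\asymp R^{255}$, and part (i) gives $|x'|\le R$. Part (iii) gives $|y_i'|\asymp R$ for $i\ge1$, and then (13) gives $|w(y')-U(w(x))|_\infty\le E$. Thus $w(y')\in\mathcal W$. For large $R_*$, every successor $z'$ of a good point $z$ is therefore good and satisfies $R(z')\ge2R(z)$.

Put $\phi(z)=\mathbb P_z(|Z_j|\to\infty)$. By (12), on the good set,
$$\phi\ge1-\sum_{j\ge0}\exp(-c(2^jR_*)^4)\ge\tfrac12.$$
Since the transition density is positive and continuous, $\phi=Q\phi$ is bounded away from zero on every ball. By Lévy's zero–one law, $\phi(Z_j)\to0$ almost surely on the event that $|Z_j|$ does not tend to infinity. On that event some ball is visited infinitely often, so the event has probability zero.

(b) Define
$$V(z)=\sup\{2^m(1+|z_m|^2):\ z=z_0,\dots,z_m\text{ is a path},\ m\ge0\}.$$
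The stated bounds follow from Lemma 5.3. The conditions defining a path are open, so $V$ is lower semicontinuous and hence measurable. The upper bound shows that $QV$ is locally bounded.

If $R(z)>R_*$, then $V(z')\le V(z)/2$ for every successor $z'$ of $z$. Furthermore, $V(z)^2\le C\exp(|z|^{1/d})$, $|\xi(z)|=O(|z|^{d-1})$, and $\Sigma$ is bounded. Hence $Q(V^2)(z)\le Ce^{C|z|}$. By (12) and the Cauchy–Schwarz inequality,
$$QV(z)\le\tfrac12V(z)+Ce^{C|z|-c|z|^4}\le\tfrac34V(z)$$
for large $|z|$. Theorem A.1 completes the proof. □

**Corollary 5.5.** *There is an even integer $d$ with the following property. Fix any $h,\sigma>0$. Let $\mathcal S$ be the set of strongly convex polynomials on $\mathbb R^7\times\mathbb R^7$ with leading term $|x|^d+|y|^d$, and let $\mathcal G$ be the subset for which the local linearization is geometrically ergodic.*

(a) *No algorithm, given a member of $\mathcal S$ with rational coefficients, terminates exactly when it belongs to $\mathcal G$. In particular, membership of $\mathcal G$ is undecidable.*

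(b) *The set $\mathcal G$ is not semi-algebraic in the space of coefficients.*

*The same holds if geometric ergodicity is replaced by recurrence, or by existence of an invariant probability measure.*

**Proof.** Apply Theorem 5.4 to a machine whose halting set is not recursive. The complement of that set is not recursively enumerable, and $n\mapsto H_{t_n}$ is computable. This proves (a).

If $\mathcal G$ were semi-algebraic, then $\{t\ge1:H_t\in\mathcal G\}$ would be a finite union of points and intervals. Since $t_n\to\infty$, the halting set would be finite or cofinite, which is a contradiction.

The two other properties hold in case (b) of Theorem 5.4 and fail in case (a), so the same arguments apply to them. □

## 6. Concluding remarks

For potentials in $\mathcal P_d$ with positive leading term and $d\ge6$, there are three cases. If $\nabla^2p$ is positive definite on the unit sphere, the scheme is geometrically ergodic by Hansen's theorem. If $\nabla^2p$ has a negative eigenvalue somewhere, it never is, and the best possible decay of $\Delta_n$ is stretched exponential with exponent $2/(d-2)$. On the boundary between these cases the question is, in general, undecidable. The diffusion is geometrically ergodic in all three.

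The general criteria of Hansen (2003, Theorems 4.3 and 4.5) combine a lower bound on the smallest eigenvalue of $\nabla^2H$ with asymptotic homogeneity of $(\nabla^2H)^{-1}\nabla H$. The potentials (11) meet the eigenvalue condition of both theorems. The homogeneity assumption therefore cannot be replaced by a condition that is necessary and sufficient and can be verified by an algorithm.

We have not tried to minimize the dimension or the degree in Corollary 5.5. The corollary makes no claim about the narrower property of $V$-geometric ergodicity with the prescribed function $V(z)=1+|z|^2$. Section 3 does not cover $d=4$, the degree of Hansen's Example 4.11.

## Appendix: Drift conditions

Let $Q$ be a Lebesgue-irreducible, aperiodic kernel on $\mathbb R^k$ for which compact sets are small. Let $V:\mathbb R^k\to[1,\infty)$ be measurable, with $V$ and $QV$ locally bounded.

**Theorem A.1** (Meyn and Tweedie 1993, Theorems 14.3.7 and 15.0.1). *If $QV\le\vartheta V$ outside a compact set for some $\vartheta<1$, then $Q$ is $V$-geometrically ergodic.*

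The next result is the subexponential case of Douc *et al.* (2004, Proposition 2.5 and Section 2.3). The moment bound follows from Meyn and Tweedie (1993, Theorem 14.3.7).

**Theorem A.2.** *Let $0<\gamma<1$. Suppose that $V(z)\to\infty$ as $|z|\to\infty$, and that $QV\le V-cV(\log V)^{1-1/\gamma}$ outside a compact set. Then $Q$ has a unique invariant probability measure $\pi$, and $\pi(V^{1/2})<\infty$. Moreover, there is $c'>0$ such that, for every probability measure $\lambda$ with $\lambda(V)<\infty$,*
$$\iint\|Q^n(z,\cdot)-Q^n(z',\cdot)\|_{tv}\,\lambda(\mathrm dz)\lambda(\mathrm dz')=O(\exp(-c'n^\gamma)).$$
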